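# Error Accumulation in Gradual Self-Training: A Tight Lower Bound and a Way Around It

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual self-training carries a predictor from a labeled source to an unlabeled target by refitting it $T$ times, each time to its own pseudo-labels on $n$ fresh points. Wang, Li and Zhao (2022) bounded its target error by $\varepsilon_0+O(T\Delta+T/\sqrt n)+\widetilde O(1/\sqrt{nT})$, where $\varepsilon_0$ is the source error and $\Delta$ is the average shift between consecutive domains. The batches are independent, so one might expect a careful choice among the empirical minimizers to make the sampling errors cancel. We prove that no choice does. We construct a class of Rademacher complexity $O(1/\sqrt n)$ on which *every* rule for fitting the pseudo-labels within the class loses $\Omega(T/\sqrt n)$, even without shift. The rule may be randomized, keep a bounded memory, and have training error $n^{-1/2-a}$ for any fixed $a>0$. We then show that a mixture of $O(\log T)$ least-squares fits over the convex hull attains $\varepsilon_0+O(T\Delta)+\widetilde O(\sqrt{T/n})$ for every bounded class of this complexity.

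## 1 Introduction

A model deployed on changing data loses accuracy, and new labels are often unavailable. Gradual domain adaptation (GDA) considers the case where unlabeled samples are collected along the way, from a sequence of domains leading from the source to the target. The standard method is *gradual self-training* (Kumar et al., 2020): label the next batch with the current model, fit a new model to those labels, and repeat.

Kumar et al. (2020) proved an error bound that is exponential in the number of steps $T$. For soft pseudo-labels and Lipschitz losses, Wang et al. (2022) obtained

$$\varepsilon_T(h_T)\le \varepsilon_0(h_0)+O\Big(T\Delta+\frac{T}{\sqrt n}\Big)+\widetilde O\Big(\frac1{\sqrt{nT}}\Big).\tag{1}$$

For a path of fixed length $T\Delta$, the term $T/\sqrt n$ is the only cost of adding domains, and it drives their discussion of the best $T$. It comes from adding $T$ generalization gaps as though all had the same sign. Independent errors usually add in squares. Moreover, the fitting step typically has many minimizers, and the learner is free to prefer a good one. This raises two questions:

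> *Can the best way of fitting the pseudo-labels accumulate less than $T/\sqrt n$? If it cannot, what has to change in the algorithm?*

Our main result, Theorem 1, answers the first question negatively. It is a lower bound against all fitting rules, including rules designed with full knowledge of the construction. Theorem 2 answers the second: it suffices to combine a few fits, made on separate parts of the batch, with geometrically decreasing weights.

| Rule used in each round | Worst-case sampling term, until it reaches a constant |
|---|---|
| Best exact fit in the class | $\Omega(T/\sqrt n)$, matching (1) |
| Best rule in the class with training error $n^{-1/2-a}$, $0<a<1$ | $\Omega(aT/\sqrt n)$ |
| Best rule in the class with training error $c/(\sqrt n\log^2 n)$ | $\Omega(T/(\sqrt n\log n))$ |
| Halving mixture (Section 4.3) | $\widetilde O(\sqrt{T/n})$ |

In our construction the data lie on a clique of a graph, and a hypothesis records the distance from one vertex. Many candidate cliques contain the observed sample. Whichever vertex the learner names, its shortest paths into the true clique almost certainly pass through the sample. Fresh points are therefore one step farther away than training points, in every round. The difficulty is to realize this in a finite graph while keeping the class learnable. We do so with the highly acyclic groups of Otto (2012).

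## 2 Related Work

**Gradual Domain Adaptation.** Kumar et al. (2020) show that their exponential bound is attained by hard-label self-training with the ramp loss. That example concerns one update rule and uses infinite data, so it does not address sampling error. He et al. (2024) retain (1) and state proportional accumulation as an observation. Saberi et al. (2024) control error propagation by restricting the domains to a known family. To our knowledge, no earlier work shows that $T/\sqrt n$ is necessary for all fitting rules, or improves it for general classes.

**Training on Self-Generated Labels.** Without shift, gradual self-training is a form of iterated learning (Griffiths and Kalish, 2007). Dohmatob et al. (2024) and Wu et al. (2026) analyze it for ridge and ridgeless regression. The closest negative results are by Amin et al. (2026), on repeated empirical risk minimization (ERM) with a mixture of true and generated labels, and by Dmitriev et al. (2025), who separate proper from improper online learners under replayed labels. Both concern different protocols from the one behind (1).

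**Tools.** Limitations of proper learners in a single round are well known (Daniely and Shalev-Shwartz, 2014). The groups we use, and the idea of building locally acyclic hypergraphs from them, are due to Otto (2012). Januszkiewicz and Świątkowski (2006) constructed related complexes. Our mixture resembles relaxed greedy approximation (Jones, 1992) and the geometric localization of Feldman et al. (2020). Its guarantee is a stochastic form of quasi-Fejér monotonicity (Combettes, 2001), and its concentration lemma follows the method of Srebro et al. (2010).

## 3 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$, and $c,C$ denote positive absolute constants. The $L^2$ norms under an input distribution $\mu$ and a sample $S$ are $\|\cdot\|_\mu$ and $\|\cdot\|_S$, and inner products are marked likewise. A set of points is $\gamma$-*shattered* if there are thresholds at these points such that the class realizes every above/below pattern with margin $\gamma$. The largest size of such a set is $\mathrm{fat}_\gamma$.

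### 3.1 Problem Setup

The domains are distributions $\mu_0,\dots,\mu_T$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$ is compact. Put

$$\varepsilon_t(h)=\mathbb E_{\mu_t}\ell(h(x),y),\qquad \Delta_t=W_p(\mu_{t-1},\mu_t),\qquad \Delta=\frac1T\sum_{t=1}^T\Delta_t,$$

where $W_p$ is the Wasserstein distance for the Euclidean metric. The process starts from a source model $h_0\in\mathcal H$. Batch $S_t$ consists of $n$ independent unlabeled points from $\mu_t$.

**Assumption 1 (Bounded Lipschitz Setting).** $\mathcal X$ is a compact subset of a Euclidean unit ball. Every $h\in\mathcal H$ is $R$-Lipschitz with values in $[-1,1]$. The loss is $\rho$-Lipschitz in each argument.

**Assumption 2 (Model Complexity).** For some $B\ge1$ and all $m\le n$,

$$\mathcal R_m(\mathcal H):=\sup_{x_1,\dots,x_m}\ \mathbb E_\sigma\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_ih(x_i)\le\frac B{\sqrt m},$$

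where the $\sigma_i$ are independent uniform signs.

Wang et al. (2022) use this bound only at $m=n$ and only for samples from the domains. Our version makes the lower bound stronger and the upper bound somewhat less general.

### 3.2 Gradual Self-Training

The algorithm analyzed in (1) is

$$h_t\in\arg\min_{f\in\mathcal H}\sum_{x\in S_t}\ell\big(f(x),h_{t-1}(x)\big).\tag{2}$$

With soft labels, $h_{t-1}$ is itself a minimizer (Kumar et al., 2020). An implementation that stores and returns it never adapts and has no sampling error. The sampling term therefore concerns implementations that learn the new model from the pseudo-labeled data.

**Definition 1 (Self-Training Rule).** In round $t$, a *rule with $M$ bits of memory* receives $t$, the batch $S_t$, the values of $h_{t-1}$ on $S_t$, an $M$-bit string, and a random seed shared by all rounds. It returns $h_t$ and a new string. The rule is *proper* if $h_t\in\mathcal H$. It has *training error $\tau$* if it always achieves

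$$\frac1n\sum_{x\in S_t}|h_t(x)-h_{t-1}(x)|\le\tau.$$

If the loss is nonnegative and vanishes exactly when its arguments agree, every way of breaking ties in (2) from the pseudo-labeled batch is a proper rule with $\tau=0$. This includes choosing the minimizer preferred by any regularizer.

## 4 Theoretical Analyses

The analysis has three steps: (i) we construct a learnable class whose generalization gap has a fixed sign; (ii) we show that the gaps add up, even under approximate fitting; (iii) we give a rule whose errors add in squares. All proofs are in Appendix A.

### 4.1 A Class with a One-Sided Generalization Gap

**Lemma 1 (Locally Acyclic Cells).** Let $N>n\ge1$, $q\ge1$ and $\Lambda\ge4$ be integers. There is a finite set $V$ of vertices, each with a *type* in $[N]$, and a nonempty family of *cells*, each containing exactly one vertex of every type, with the following properties. Call two distinct vertices adjacent if they share a cell.

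- (a) Any $n$ vertices of a cell lie together in at least $q$ cells. Distinct cells share at most $n$ vertices.
- (b) Every clique lies in a cell.
- (c) There is no induced cycle with length between $4$ and $\Lambda$.

Let $d$ be the graph distance and let $K=\lceil\sqrt n\,\rceil$. The *gate* $\Gamma_v(z)$ is the set of neighbors of $z$ at distance $d(v,z)-1$ from $v$.

**Lemma 2 (Fresh Vertices Are One Step Farther).** Let $\Lambda\ge2K+2$. Let $S$ consist of $n$ vertices of a cell, let $v\in V$, and put $k=\min_{z\in S}d(v,z)$. For all but at most one of the cells $Q\supseteq S$, every $z\in Q\setminus S$ satisfies

$$\min\{d(v,z),K\}=\min\{k+1,K\},$$

and, if $k+1<K$, also $\Gamma_v(z)=\{z'\in S:d(v,z')=k\}$.

**Definition 2 (The Hard Class).** An input is a pair $(z,P)$ of a vertex $z$ and a *probe* $P\subseteq[N]$. Let $\chi_v(z,P)=1$ if $d(v,z)<K$ and some vertex of $\Gamma_v(z)$ has its type in $P$. Otherwise let $\chi_v(z,P)=0$. Define $\mathcal H=\{h_v:v\in V\}$, where

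$$h_v(z,P)=1-\frac{2\min\{d(v,z),K\}+\chi_v(z,P)}{K}.$$

We identify the finitely many inputs with orthonormal vectors, so each $h_v$ takes values in $[-1,1]$ and is $\sqrt2$-Lipschitz.

The distance term alone defeats exact fitting. An approximate rule could stop the drift by misfitting one sample point, placing it one step closer to $v$. Such a point enters the gates of the others, and the probes make it costly to do this repeatedly.

**Proposition 1 (Complexity of the Hard Class).** Let $n\ge2$. If $\Lambda$ is large enough in terms of $n$ and $N$, then

$$\mathcal R_m(\mathcal H)\le \frac{C}{\sqrt m}\quad\text{for }m\le n,\qquad \mathcal R_m(\mathcal H)\le\frac{C\log N}{\sqrt m}\quad\text{for all }m.$$

### 4.2 Lower Bound for Gradual Self-Training

**Theorem 1 (Linear Accumulation Is Unavoidable).** Let $n,b\ge2$ and $J\ge1$ be integers with

$$b^{J+1}\le\frac{n}{200J\ln n}.\tag{3}$$

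Let $T\ge J+1$, $M\ge0$, $p\ge1$ and $0\le\Delta\le1/T$. There is a class $\mathcal H$ satisfying Assumptions 1 and 2, with the absolute loss, $R=\sqrt2$ and $B=C$, for which the following holds.

For every proper rule with $M$ bits of memory and training error $\tau\le b^J/(2n^{3/2})$, there are domains with all $\Delta_t=\Delta$ and a source model with $\varepsilon_0(h_0)\le3/\sqrt n$ such that, with probability at least $0.9$,

$$\varepsilon_T(h_T)\ \ge\ \varepsilon_0(h_0)+T\Delta+0.4\min\Big\{1,\frac{T}{(J+1)\sqrt n}\Big\}.$$

For large $n$, three choices of parameters give the lower bounds in the introduction.

1. For exact fitting, take $J=1$ and $b=2$.
2. For fixed $a\in(0,1)$, take $J=\lceil1/a\rceil$ and the largest $b$ allowed by (3). Then $b^J=n^{1-1/(J+1)-o(1)}$, so $\tau=n^{-1/2-a}$ is covered.
3. Take $b=2$ and the largest $J$ allowed by (3). Then $J=O(\log n)$ and $2^J\ge cn/\log^2n$.

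**Comparison with Wang et al. (2022).** The last term of (1) is dominated by $T/\sqrt n$ up to logarithms, and Theorem 1 matches the other two terms on a single instance. Hence neither a sharper analysis nor a better tie-breaking rule can improve those terms. When $\Delta=0$, all true labels in the construction equal $+1$ and $h_0$ classifies every point correctly. After $2K$ rounds of exact fitting, $h_T$ misclassifies at least 99% of the same distribution.

**Remark.** The proof takes $N=100Tn^2$. If the complexity bound is required at every sample size, Proposition 1 supplies it after rescaling the class, at the cost of a factor $O(\log(nT))$.

### 4.3 Beyond Proper Fitting

Let $\mathcal F$ be the closed convex hull of $\mathcal H$ in the supremum norm. It satisfies both assumptions with the same constants. It is compact by the Arzelà–Ascoli theorem, so the minimizers below exist.

**The halving mixture.** Let $L=\lceil\log_2T\rceil+2$. Given a batch labeled by $f\in\mathcal F$, take $L$ disjoint parts $S^1,\dots,S^L$ of size $m=\lfloor n/L\rfloor$. Put $\theta_j=2^{1-j}$ and $f_0=0$. For $j=1,\dots,L$, compute

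$$g_j\in\arg\min_{g\in\mathcal F}\big\|(1-\theta_j)f_{j-1}+\theta_jg-f\big\|_{S^j},\qquad f_j=(1-\theta_j)f_{j-1}+\theta_jg_j.$$

Return $f_L$. Since $\theta_1=1$, the output lies in $\mathcal F$. The rule keeps no memory between rounds, and ties may be broken arbitrarily.

**Proposition 2 (Stability of the Halving Mixture).** Let $n\ge8$ and $T\le n$. Under Assumptions 1 and 2, for every input distribution $\mu$ and all $f,g\in\mathcal F$,

$$\mathbb E\|f_L-g\|_\mu^2\le(1+2^{-L})\|f-g\|_\mu^2+\frac{CB^2L^3\log^4n}{n}.$$

The triangle inequality would leave a cross term of order $\|f-g\|_\mu/\sqrt n$, which is what produces linear growth. Proposition 2 removes it for every $g$, including the source model that the rule no longer sees.

**Theorem 2 (Square-Root Accumulation for Every Class).** Let $p\ge2$, $n\ge8$ and $T\le n$. Under Assumptions 1 and 2, applying the halving mixture in every round gives

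$$\mathbb E\,\varepsilon_T(h_T)\le\varepsilon_0(h_0)+C\rho\Big((R+1)T\Delta+B\log^4n\,\sqrt{T/n}\Big).$$

**Remark.** No algorithm avoids the term $T\Delta$. Indeed, the labels $h_0(x)+t\Delta$ and $h_0(x)-t\Delta$ generate identical observations, so any output has absolute loss at least $T\Delta$ for one of them. For fixed $R,\rho,B$, Theorem 2 is therefore optimal up to logarithms whenever $1/\sqrt{nT}\le\Delta\le1/T$.

## 5 Conclusion and Discussion

The term $T/\sqrt n$ of Wang et al. (2022) is the true worst-case cost of fitting pseudo-labels closely within the hypothesis class. On our class, every such rule can fail after $\widetilde O(\sqrt n)$ identical domains, whereas the halving mixture remains accurate for $n/\operatorname{polylog}n$ domains.

The hard class depends on $n,T,M$, is not convex, and has very large dimension. This suffices to rule out improvements of the dimension-free bound (1), but it does not show that a particular neural architecture behaves this way. Two questions remain open: whether exact fitting over a convex class can be forced to drift linearly, and whether $\sqrt{T/n}$ is the best rate for rules with values in $\mathcal F$ when $\Delta\ll1/\sqrt{nT}$.

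## Appendix A: Proofs

### A.1 Proof of Lemma 1 (Locally Acyclic Cells)

Let $G$ be a group generated by a set $E$. A *coset cycle* of length $k\ge2$ is a sequence $(g_j,\alpha_j)_{j\in\mathbb Z_k}$, with $g_j\in G$ and $\alpha_j\subseteq E$, such that for every $j$

$$g_{j+1}\in g_j\langle\alpha_j\rangle,\qquad g_j\langle\alpha_{j-1}\cap\alpha_j\rangle\ \cap\ g_{j+1}\langle\alpha_j\cap\alpha_{j+1}\rangle=\emptyset.$$

**Theorem (Otto, 2012).** *For every finite set $E$ and every $\Lambda$, there is a finite group, generated by the elements of $E$ as distinct involutions, that has no coset cycle of length at most $\Lambda$.*

Apply this with $E=\binom{[N]}n\times[q]$. For $I\subseteq[N]$, put $E_I=\{(I',j)\in E:I\subseteq I'\}$ and $G_I=\langle E_I\rangle$. Note that $E_I\cap E_{I'}=E_{I\cup I'}$.

Any $g\in\langle\alpha\rangle\cap\langle\beta\rangle$ outside $\langle\alpha\cap\beta\rangle$ would give the coset cycle $(1,\alpha),(g,\beta)$. Hence $G_I\cap G_{I'}=G_{I\cup I'}$.

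The vertices of type $i$ are the pairs $(i,gG_{\{i\}})$, and the cells are $Q_g=\{(i,gG_{\{i\}}):i\in[N]\}$ for $g\in G$. If $A\subseteq Q_g$ has type set $I$, then

$$\{g':A\subseteq Q_{g'}\}=gG_I.\tag{4}$$

We have $|G_I|\ge q$ when $|I|=n$, and $G_I=\{1\}$ when $|I|>n$. This proves (a).

Next, let $(A_j)_{j\in\mathbb Z_k}$, with $3\le k\le\Lambda$, be vertex sets such that $A_{j-1}\cup A_j\subseteq Q_{g_j}$. Let $I_j$ be the type set of $A_j$. By (4), the sequence $(g_j,E_{I_j})$ satisfies the first condition of a coset cycle. The second condition must then fail for some $j$. By (4) again, *some cell contains three consecutive sets $A_{j-1},A_j,A_{j+1}$.*

Taking the $A_j$ to be the single vertices of a cycle proves (c). For (b), let $A$ be a minimal clique lying in no cell. It contains three distinct vertices $z_0,z_1,z_2$. The sets $A_j=(A\setminus\{z_0,z_1,z_2\})\cup\{z_j\}$ lie pairwise in cells by minimality. Their union $A$ therefore lies in a cell, a contradiction. ∎

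### A.2 Proof of Lemma 2 (Fresh Vertices Are One Step Farther)

Call a cell $Q\supseteq S$ *exceptional* if a path of length at most $K$ joins $v$ to $Q\setminus S$ and avoids $S$.

Suppose two cells are exceptional. Choose a shortest path that avoids $S$ and whose ends lie in different cells containing $S$. It is induced and has length at most $2K$. By (a), each vertex outside $S$ lies in at most one cell containing $S$, so the ends are distinct. They are also nonadjacent, since otherwise (b) would put both in one cell with $S$.

Let $y$ be an interior vertex of the path. By minimality, no cell contains $S\cup\{y\}$. By (b), some $s\in S$ is not adjacent to $y$. This $s$ is adjacent to both ends. Take the neighbors of $s$ on the path that are closest to $y$ on either side. The subpath between them, together with $s$, is an induced cycle with length between $4$ and $2K+2$. This contradicts (c), so at most one cell is exceptional.

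Now let $Q$ be nonexceptional and $z\in Q\setminus S$. Since $z$ is adjacent to all of $S$, we have $d(v,z)\le k+1$. If $d(v,z)>K$, the first claim follows. Otherwise every shortest path from $v$ to $z$ meets $S$. This forces $d(v,z)=k+1$, with the penultimate vertex of every such path in $S$. Conversely, every vertex of $S$ at distance $k$ lies in the gate. ∎

### A.3 Proof of Proposition 1 (Complexity of the Hard Class)

A graph is *chordal* if it has no induced cycle of length at least four. By Lemma 1(c), every induced subgraph on at most $\Lambda$ vertices is chordal. We use two facts.

- In a connected chordal graph, any four vertices satisfy (Brinkmann et al., 2001)
$$d(v,z_3)+d(z_1,z_2)\le\max\{d(v,z_1)+d(z_2,z_3),\ d(v,z_2)+d(z_1,z_3)\}+2.\tag{5}$$
- The maximal cliques of a chordal graph can be arranged in a tree so that those containing any given vertex form a subtree (Gavril, 1974).

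**Step 1: $\mathrm{fat}_\gamma\le2$ for $\gamma\ge4/K$.** Put $\psi_v=K(1-h_v)/2=\min\{d(v,\cdot),K\}+\chi_v/2$. Suppose three inputs, with vertices $z_1,z_2,z_3$, are shattered. Then there are thresholds $s_i$ and vertices $v_i$ such that $\psi_{v_i}$ is at least $s_i+2$ on input $i$ and at most $s_j-2$ on each input $j\ne i$. Since $\psi_v\le K$, all $s_j\le K-2$. Hence

$$d(v_i,z_i)\ge s_i+\tfrac32,\qquad d(v_i,z_j)\le s_j-2<K\quad(j\ne i).$$

Let $Y$ be the subgraph induced by one shortest path for each of the six pairs $(v_i,z_j)$ with $i\ne j$. It is connected and has at most $6K$ vertices, so it is chordal for large $\Lambda$. The displayed inequalities also hold for its metric $d_Y$.

Renumber so that $u=s_3+d_Y(z_1,z_2)$ is the largest of the three analogous sums. For $v=v_3$, the left side of (5) in $Y$ is at least $u+3/2$ and the right side is at most $u$. This is a contradiction.

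**Step 2: gates are small and nested.** Fix $v$ and $1\le k<K$. Suppose distinct vertices $y,y'$ at distance $k-1$ from $v$ are joined by a path of length at most three whose interior is at distance $k$. Then they are adjacent. Otherwise, take a shortest such path, and a shortest path between them with interior at distance at most $k-2$. Together these form an induced cycle with length between $4$ and $2K+3$.

It follows that the gate of a vertex at distance $k$ is a clique. It also follows that adjacent vertices at distance $k$ have nested gates, since one vertex from each set difference would complete an induced four-cycle.

For $k=1$, the gate is $\{v\}$. For $d(v,z)=k\ge2$, the members of $\Gamma_v(z)$ have nested nonempty gates, so they share a neighbor $y$ at distance $k-2$. The cliques $\Gamma_v(z)\cup\{z\}$ and $\Gamma_v(z)\cup\{y\}$ lie in different cells, because $y$ and $z$ are not adjacent. Thus $|\Gamma_v(z)|\le n$.

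**Step 3: $\mathrm{fat}_\gamma\le Cn\log N$ for all $\gamma>0$.** Suppose $D=\lceil C_0n\log N\rceil$ inputs are shattered, and choose $2^D$ witness vertices. Let $Y$ be induced by the witnesses, the input vertices, and the following paths. For each witness $v$, input vertex $z$ with $d(v,z)<K$, and $y\in\Gamma_v(z)$, include a shortest path from $v$ to $z$ through $y$. The values of the witnesses on the inputs are unchanged when computed in $Y$. Also $|Y|\le2^DD(nK+2)$, so $Y$ is chordal for large $\Lambda$.

Assign each input to a maximal clique of $Y$ containing its vertex. In the clique tree, choose a node $Q$ whose removal leaves at most $D/2$ inputs in each component. At most $N$ witnesses lie in $Q$.

Any other witness $v$ appears in only one component $\mathcal T$. Let $A$ be the intersection of $Q$ with its neighbor in $\mathcal T$. Distinct maximal cliques of $Y$ cannot lie in the same cell, so $|A|\le n$. Every path in $Y$ from $v$ to a vertex of a clique outside $\mathcal T$ meets $A$. The values of $h_v$ on inputs assigned outside $\mathcal T$ are therefore determined by:

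- the set $A\subseteq Q$;
- the numbers $\min\{d_Y(v,z),K\}$ for $z\in A$;
- the type sets of the gates $\Gamma_v(z)$, for input vertices $z\in A$ with $d(v,z)<K$.

Since $A$ is a clique, Step 2 shows that these gates form at most two chains of sets of size at most $n$. A chain is described by a list of at most $n$ types and one prefix length for each vertex. So the three items have at most $N^{Cn}$ possible values.

There are at most $D+1$ possibilities for the set of inputs assigned to $\mathcal T$. The number of above/below patterns is thus at most $N+(D+1)N^{Cn}2^{D/2}$. For large $C_0$ this is less than $2^D$, a contradiction.

**Step 4: entropy.** For a class bounded by one, the empirical $L^2$ covering numbers satisfy $\log\mathcal N(u)\le C\,\mathrm{fat}_{cu}\log(2/u)$ for $0<u<1$ (Mendelson and Vershynin, 2003). Dudley's bound then gives, for every $\alpha\in[0,1]$,

$$\mathcal R_m\le4\alpha+\frac{C}{\sqrt m}\int_\alpha^1\sqrt{\mathrm{fat}_{cu}\log(2/u)}\,du.$$

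With $\alpha=\min\{1,4/(cK)\}$, Step 1 yields $\mathcal R_m\le C/K+C/\sqrt m$. With $\alpha=0$, Steps 1 and 3 yield

$$\mathcal R_m\le \frac C{\sqrt m}\Big(1+\frac{\sqrt{n\log N\log(2K)}}K\Big).$$

Both claims follow from $\sqrt n\le K\le N$. ∎

### A.4 Proof of Theorem 1 (Linear Accumulation Is Unavoidable)

Take $N=100Tn^2$, $q=50T2^M(2K+1)^n$, and $\Lambda$ large enough for Lemma 2 and Proposition 1. Condition (3) implies $n>7000$.

**The instances.** Choose a cell $Q$ uniformly at random. In every domain, an input $(z,P)$ is drawn as follows. The vertex $z$ is uniform in $Q$. Independently, a scale $s$ is uniform in $[J]$, and $P$ contains each type independently with probability $b^{-s}$. The label in domain $t$ is $1+t\Delta$, so $\Delta_t=\Delta$. The source model is $h_v$, where $v$ is the vertex of $Q$ of type $1$. Its source error is at most $3/K$.

We prove the bound with probability at least $0.9$ over $Q$, the samples and the seed. It then holds with that probability for some fixed $Q$.

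**Step 1: the types are fresh.** Let $I_t$ be the set of types in $S_t$, and let $I_0=\{1\}$. Except with probability $2Tn^2/N=1/50$, every batch has $n$ distinct types and $I_t\cap I_{t-1}=\emptyset$.

**Step 2: the true cell is never exceptional.** Condition on the seed and on all types and probes, with the types as in Step 1. These are independent of $Q$. Given the vertices of $S_t$ alone, $Q$ is uniform among the at least $q$ cells containing them.

There are at most $2^M(2K+1)^n$ possible pairs of a memory string and a pseudo-label vector. Each pair determines an output $h_v$, where we fix one vertex $v$ for each function in $\mathcal H$. By Lemma 2, each output makes at most one cell exceptional. A union bound over pairs and rounds shows that, except with probability $1/50$, $Q$ is nonexceptional for every output actually produced.

On these events, Lemma 2 gives each $h_t$ a *state* $(k_t,Z_t)$, with $Z_t\subseteq I_t$, such that

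$$h_t(z,P)=1-\frac{2k_t+\mathbf 1[P\cap Z_t\ne\emptyset]}K\quad\text{for all }z\in Q\text{ with type outside }I_t.\tag{6}$$

Initially $(k_0,Z_0)=(1,\{1\})$. For $t\ge1$ and $h_t=h_v$, we have $k_t=\min\{d(v,S_t)+1,K\}$. If $k_t<K$, then $Z_t$ is the nonempty set of types of the sample vertices nearest to $v$. If $k_t=K$, then $Z_t=\emptyset$. By Step 1, equation (6) gives all the pseudo-labels of round $t+1$.

**Step 3: the probes detect changes of gate.** Consider the following event in round $t$.

> For every $s\in[J]$ with $|Z_{t-1}|<b^s$, and every $Z\subseteq I_t$ of size $b^{s-1}$, at least $b^J$ probes in $S_t$ meet $Z$ and miss $Z_{t-1}$.

Condition on earlier rounds that satisfy Steps 1 and 2, and on fresh types $I_t$. The sets $Z$ and $Z_{t-1}$ are disjoint, so each probe qualifies independently with probability at least

$$\frac1J\,(1-b^{-s})^{b^s}\,(1-e^{-1/b})\ge\frac1{8Jb}.$$

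By (3), the expected count is at least $25b^J\ln n$. By Chernoff's bound, the count is below $b^J$ with probability at most $n^{-3b^J}$. There are at most $Jn^{b^{J-1}}$ pairs $(s,Z)$, so the event fails with probability at most $n^{-4}$. We require it only for $t\le(J+1)K\le n^2$. The total failure probability of Steps 1–3 is therefore below $0.1$.

**Step 4: the state advances.** Say that a sample point is *misfit* if $h_t$ differs from its pseudo-label. Each misfit costs at least $1/K$, and $n\tau K<b^J$. So fewer than $b^J$ points are misfit, and in particular some point is fitted exactly.

Write $h_t=h_v$ and $k=k_{t-1}$. A point that is fitted exactly has $\min\{d(v,z),K\}=k$. The sample vertices form a clique, so $d(v,S_t)\ge k-1$. If $k=K$, it follows that $k_t=K$. If $k<K$, there are two cases. Either $d(v,S_t)=k$ and $k_t=k+1$, or $d(v,S_t)=k-1$ and $k_t=k$. Call the second case a *stall*.

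In a stall, the points with types in $Z_t$ are at distance $k-1$ and are misfit. Thus

$$1\le|Z_t|<b^J.$$

Moreover, every sample point whose probe meets $Z_t$ and misses $Z_{t-1}$ is misfit. This is clear if it is at distance $k-1$. If it is at distance $k$, its gate contains all sample vertices with types in $Z_t$. Then $\chi_v=1$, whereas the indicator in its pseudo-label is $0$.

By Step 3, a stall therefore satisfies

$$|Z_{t-1}|<b^s\ \Longrightarrow\ |Z_t|<b^{s-1}\qquad(s\in[J]).$$

A run of $J+1$ stalls would end with $|Z_t|<1$, which is impossible. So the state advances at least once in every $J+1$ rounds until it reaches $K$, where it stays. Hence

$$k_T\ge\min\{K,\ 1+\lfloor T/(J+1)\rfloor\}\ge2.$$

**Step 5: the error.** Equation (6) covers at least 99% of $Q$, and $h_T\le1$ everywhere. Therefore

$$\varepsilon_T(h_T)-\varepsilon_0(h_0)\ge T\Delta+\frac{1.98k_T-3}K\ge T\Delta+\frac{0.48\,k_T}K.$$

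Since $K\le1.02\sqrt n$, the theorem follows. ∎

### A.5 Proof of Proposition 2 (Stability of the Halving Mixture)

Norms and inner products without subscripts refer to $\mu$. Let $\mathcal U=\mathcal F-\mathcal F$, which is convex and symmetric. Put $r_0=0$ and, for $j\ge1$, put $r_j=f_j-f$ and $u_j=g_j-f$. All of these lie in $\mathcal U$, and

$$r_j=(1-\theta_j)r_{j-1}+\theta_ju_j.$$

Define

$$\xi_j=\sup_{u\in\mathcal U}\big|\|u\|_{S^j}-\|u\|\big|,\qquad \zeta_j=\sup_{u\in\mathcal U}\big|\langle r_{j-1},u\rangle_{S^j}-\langle r_{j-1},u\rangle\big|.$$

Let $\eta=CB\log^2n/\sqrt m$. Since $r_{j-1}$ is independent of $S^j$, Lemma 3 below gives $\mathbb E\xi_j^2\le\eta^2$ and $\mathbb E\zeta_j\le\eta\,\mathbb E\|r_{j-1}\|$.

**The residual stays small.** Comparing $g_j$ with the candidate $f$ gives $\|r_j\|_{S^j}\le\|r_{j-1}\|_{S^j}$. Hence $\|r_j\|\le\|r_{j-1}\|+2\xi_j$, and so

$$(\mathbb E\|r_j\|^2)^{1/2}\le2j\eta,\qquad \mathbb E\zeta_j\le2(j-1)\eta^2.\tag{7}$$

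**The cross term shrinks.** With $\theta_0=2$, set

$$\Phi_j=\sup_{u\in\mathcal F-f}\Big(-\langle r_j,u\rangle-\frac{\theta_j}4\|u\|^2\Big).$$

Then $\Phi_j\ge0$ and $\Phi_0=0$. Applying the definition of $\xi_j$ to $(u\pm u')/2$ shows that, for $u,u'\in\mathcal U$,

$$|\langle u,u'\rangle_{S^j}-\langle u,u'\rangle|\le2\xi_j(\|u\|+\|u'\|)+2\xi_j^2.$$

Fix $u\in\mathcal F-f$. First-order optimality of $g_j$ gives $\langle r_j,u_j-u\rangle_{S^j}\le0$, and $u_j-u\in\mathcal U$. Expanding $r_j$ and passing to the population,

$$\langle r_j,u_j-u\rangle\le\zeta_j+\theta_j\big(4\xi_j\|u_j\|+2\xi_j\|u\|+2\xi_j^2\big).$$

By the definition of $\Phi_{j-1}$ and the identity $\theta_{j-1}=2\theta_j$,

$$-\langle r_j,u_j\rangle=-(1-\theta_j)\langle r_{j-1},u_j\rangle-\theta_j\|u_j\|^2\le\Phi_{j-1}-\frac{\theta_j}2\|u_j\|^2.$$

Add these two inequalities, and use $4\xi_j\|u_j\|\le\frac12\|u_j\|^2+8\xi_j^2$ and $2\xi_j\|u\|\le\frac14\|u\|^2+4\xi_j^2$. Taking the supremum over $u$ gives

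$$\Phi_j\le\Phi_{j-1}+\zeta_j+14\theta_j\xi_j^2.$$

With (7), this yields $\mathbb E\Phi_L\le(L^2+28)\eta^2$. Finally, for $u=g-f$,

$$\|f_L-g\|^2=\|u\|^2-2\langle r_L,u\rangle+\|r_L\|^2\le(1+2^{-L})\|u\|^2+2\Phi_L+\|r_L\|^2.$$

The last two terms have total expectation at most $20L^2\eta^2$. The claim follows from $m\ge n/(2L)$. ∎

### A.6 Proof of Theorem 2 (Square-Root Accumulation for Every Class)

Let $\beta$ be the additive term in Proposition 2, and put $a_t=(\mathbb E\|h_t-h_0\|_{\mu_t}^2)^{1/2}$. The function $h_{t-1}-h_0$ is $2R$-Lipschitz. Since $p\ge2$, Minkowski's inequality under an optimal coupling gives

$$\|h_{t-1}-h_0\|_{\mu_t}\le\|h_{t-1}-h_0\|_{\mu_{t-1}}+2R\Delta_t.$$

Apply Proposition 2 conditionally on the past, with $f=h_{t-1}$ and $g=h_0$:

$$a_t^2\le(1+2^{-L})(a_{t-1}+2R\Delta_t)^2+\beta.$$

For $x,y\ge0$ we have $\sqrt{(x+y)^2+\beta}\le x+\sqrt{y^2+\beta}$. Induction from $a_0=0$ therefore gives

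$$a_T\le(1+2^{-L})^{T/2}\big(2RT\Delta+\sqrt{T\beta}\big)\le2\big(2RT\Delta+\sqrt{T\beta}\big).$$

The map $(x,y)\mapsto\ell(h_0(x),y)$ is $\rho\sqrt{R^2+1}$-Lipschitz. As in Wang et al. (2022), this gives $\varepsilon_T(h_0)\le\varepsilon_0(h_0)+\rho\sqrt{R^2+1}\,T\Delta$. Combining it with $\mathbb E\varepsilon_T(h_T)\le\varepsilon_T(h_0)+\rho a_T$ and $L\le C\log n$ completes the proof. ∎

### A.7 Helper Lemma

**Lemma 3 (Uniform Deviations).** Let $\mathcal U=\mathcal F-\mathcal F$, let $S$ be a sample of size $m\le n/2$ from $\mu$, and let $r$ be a fixed bounded function. With $\eta=CB\log^2n/\sqrt m$,

$$\mathbb E\sup_{u\in\mathcal U}\big(\|u\|_S-\|u\|_\mu\big)^2\le\eta^2,\qquad \mathbb E\sup_{u\in\mathcal U}\big|\langle r,u\rangle_S-\langle r,u\rangle_\mu\big|\le\eta\|r\|_\mu.$$

*Proof.* Functions in $\mathcal U$ take values in $[-2,2]$, and $\mathcal R_k(\mathcal U)\le2B/\sqrt k$ for $k\le n$.

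For the second claim, order the numbers $w_i=|r(x_i)|$ decreasingly and put $w_{m+1}=0$. Summation by parts and Cauchy–Schwarz give

$$\mathbb E_\sigma\sup_u\sum_i\sigma_iw_iu(x_i)\le2B\sum_k(w_k-w_{k+1})\sqrt k\le2B\sqrt{1+\ln m}\,\|w\|_2.$$

The claim follows by symmetrization and $\mathbb E\|w\|_2\le\sqrt m\,\|r\|_\mu$.

For the first claim, draw an independent copy $S'$ and condition on the unordered pairs $\{x_i,x_i'\}$. The assignment within each pair is an independent uniform sign. Put $\|u\|_*^2=\|u\|_S^2+\|u\|_{S'}^2$, which does not depend on these signs.

If $k\le n$ points are $\gamma$-shattered, then $\mathcal R_k(\mathcal U)\ge\gamma$. So $\mathrm{fat}_\gamma\le4B^2/\gamma^2$ on the $2m$ points. A class bounded by $2$ on at most $n$ points has, for $\gamma\le2$, a supremum-norm $\gamma$-cover of log-size at most $C(1+\mathrm{fat}_{\gamma/4})\log^2(8n/\gamma)$ (Anthony and Bartlett, 1999, Theorem 12.8).

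Take such covers at the scales $\gamma_j=2^{1-j}$ for $0\le j\le\lceil\log_2n\rceil$, using $\{0\}$ at $j=0$. Their log-sizes are at most $CB^2\gamma_j^{-2}\log^2n$. Shrink every coordinate of each element of the $j$th cover toward zero by $\gamma_j$, stopping at zero. Each $u$ then has approximations $u^{(j)}$ with $|u^{(j)}|\le|u|$ and $|u-u^{(j)}|\le2\gamma_j$ pointwise.

Consider a pair $a,a'$ from the shrunken covers $j$ and $j-1$, not both zero, with $|a-a'|\le6\gamma_j$. Then $|a^2-a'^2|\le6\gamma_j(|a|+|a'|)$. By Hoeffding's lemma,

$$\frac{(\|a\|_S^2-\|a'\|_S^2)-(\|a\|_{S'}^2-\|a'\|_{S'}^2)}{\|a\|_*+\|a'\|_*}$$

is centered and sub-Gaussian with parameter $C\gamma_j/\sqrt m$. Its largest absolute value $W_j$ over all such pairs thus has root mean square at most $CB\log n/\sqrt m$. Telescoping over $j$ and bounding the final remainder pointwise gives

$$\big|\|u\|_S^2-\|u\|_{S'}^2\big|\le\|u\|_*\Big(2\sum_jW_j+\frac{12}n\Big).$$

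Since $\|u\|_*\le\|u\|_S+\|u\|_{S'}$, the supremum of $\big|\|u\|_S-\|u\|_{S'}\big|$ has root mean square at most $\eta$. Finally, $\|u\|_\mu^2=\mathbb E_{S'}\|u\|_{S'}^2$, so the triangle inequality in $L^2$ gives

$$\big(\|u\|_S-\|u\|_\mu\big)^2\le\mathbb E_{S'}\big(\|u\|_S-\|u\|_{S'}\big)^2.$$

Taking the supremum over $u$ and then the expectation proves the first claim. ∎
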